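# ROBUSTLY NON-PERIODIC OPTIMAL CONTROL OF VOLTERRA EQUATIONS WITH IMPULSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal control, over long horizons, of time-invariant Volterra equations with impulses at integer times and finitely many control values. For every $p>1$ we construct a scalar linear equation, with two control values, a kernel whose tail is $O(t^{-p})$, and a quadratic tracking cost, whose optimal policies have, in the long run, the word frequencies of a fixed non-periodic Toeplitz sequence. These frequencies are unchanged by all sufficiently small Lipschitz perturbations of the dynamics and the costs that have memory of the same order. Conversely, for $p>3$ and under a small-gain condition, an optimum that survives all small history-dependent perturbations of the cost has rational word frequencies, and it is either periodic or has cyclic factors of unbounded order. As an application we obtain Ising chains, with a field and two-body couplings of arbitrarily fast decay, whose unique translation-invariant ground state is non-periodic and is stable under small perturbations of any given finite range.

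## 1. Introduction.

In this paper, we show that the optimal way to switch a stable system with memory can be non-periodic, and can keep exactly the same statistics throughout an open set of problems. The setting is that of Belbas and Schmidt [BS]: the state obeys a Volterra equation, the control is switched at prescribed times, and each switching produces an impulse and a cost that depend on the old and the new control value. We take time-invariant data, integer switching times, and a finite set of control values.

The necessary conditions of [BS] use infinitesimal variations of the control values, so they give no information when these values are isolated. The question of what the optimal policies look like remains. In dosing, investment or on-off regulation, the practical form of this question is whether one may restrict attention to schedules that repeat a fixed cycle.

For short memory the answer is essentially yes. If the cost per step depends on finitely many past controls, some periodic policy is optimal in the long run [RS]. If the dependence on the past fades exponentially, this remains true for an open and dense set of costs, by a theorem of Contreras [C]. Jiang, Li and Sun [JLS] have recently shown that this theorem fails for a class of weaker moduli of continuity. In those results the cost ranges over all functions of the past with a given modulus. A linear Volterra equation with a quadratic cost produces only a very special function, in which the controls interact in pairs.

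Pair interactions have been studied in statistical mechanics. Convex repulsive couplings give non-periodic ground states only for a null set of values of the field [BB]. Models with Thue–Morse and Sturmian ground states were constructed in [GMRE] and [EKM]. Głodkowski and Miękisz [GM1] showed that the first is unstable, and that the second, for badly approximable slopes, is unstable when the couplings decay like $n^{-\alpha}$ with $\alpha>3$. Stability of Sturmian ground states under slow decay is studied in [GM2]. The paper [GM1] poses the problem of finding a one-dimensional model with a unique non-periodic ground state that is stable under finite-range perturbations.

Our main result, Theorem 6.2, starts from the problem

$$x(s)=\sum_{0<i<s}K(s-i)\,a_{i+1},\qquad a_i=\pm1,\qquad \text{minimize }\ \sum_{i<N}\big(x(i^-)-\bar x\big)^2 .$$

For every $p>1$ we find a level $\bar x$ and a kernel with $\int_t^\infty|K|=O(t^{-p})$ that have the following property. In an optimal policy, the number of occurrences of each word differs from $N$ times its frequency in an explicit Toeplitz sequence by an amount that is bounded in $N$. Every policy of period $P$ loses at least a constant times $P^{-p-1}$ per unit time. Both statements persist when small nonlinear Lipschitz terms, with memory of the same order, are added to the dynamics, the impulses and the costs.

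Theorem 7.1 shows that for $p>3$ the arithmetic character of this example is forced: a robust optimum has rational word frequencies and, unless it is periodic, has cyclic factors of unbounded order. Theorem 8.1 solves the problem of [GM1], for translation-invariant ground states, with two-body Ising couplings that decay as fast as one wishes.

Our kernels are specially constructed, and we make no claim about monotone kernels or about $p\le1$. For decay faster than every power, the perturbations that we allow must decay faster than the couplings; Remark 8.1 shows that some such restriction is necessary for exponential decay.

The idea of repeating one local rule on a geometric sequence of scales appears in [GMRE]. Substitutions in which word counts are exactly proportional to length are studied in [BBJS], and transport distances between invariant measures are used in [JLS]. Our proof rests on two further points. First, pair correlations suffice to enforce such a substitution at every scale (Section 4). Second, passing to the next scale weakens the perturbations as much as it weakens the enforcing terms (Section 5).

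## 2. Statement of the problem.

Let $U$ be a finite set. A policy is a sequence $\mathbf a=(a_1,a_2,\dots)$ in $U$, and $u(t)=a_i$ for $i-1\le t<i$. The state takes values in a Euclidean space and satisfies

$$x(s)=h+\int_0^s f(s-t,x(t),u(t))\,dt+\sum_{0<i<s}G(s-i,x(i^-),a_i,a_{i+1}),\tag{2.1}$$

where $h$ is constant. The cost over the horizon $N$ is

$$J_N(\mathbf a)=\int_0^N g(x(t),u(t))\,dt+\sum_{i=1}^{N-1}\Phi(x(i^-),a_i,a_{i+1})+\sum_{i=1}^N\Psi(a_i,a_{i-1},\dots).\tag{2.2}$$

The values $a_i$ with $i\le0$ are fixed in advance. The last term allows switching costs that depend on the past.

Fix $p>1$, and put

$$\omega(t)=1\quad(t\le1),\qquad \omega(t)=t^{-p}\quad(t\ge1).\tag{2.3}$$

For a sequence $y=(y_j)_{j\ge0}$ let

$$\|y\|=\sup_{n\ge0}\ \omega(n)^{-1}\sum_{j\ge n}|y_j| .$$

Let $\Omega$ be the space of sequences $\xi=(\xi_0,\xi_1,\dots)$ in $U$, with the product topology and the shift $(S\xi)_j=\xi_{j+1}$. For a continuous function $H$ on $\Omega$, let $\operatorname{osc}_jH$ be the largest change of $H$ caused by changing $\xi_j$ alone. Let $\operatorname{var}_nH$ be the largest change caused by changing any of $\xi_n,\xi_{n+1},\dots$. We put

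$$[H]=\big\|(\operatorname{osc}_jH)_{j\ge0}\big\|,\qquad V(H)=\sum_{n\ge0}\operatorname{var}_nH .$$

Then $\operatorname{var}_nH\le[H]\,\omega(n)$. We shall often use the following fact: if $\xi$ and $\eta$ agree in their first $n$ symbols, then

$$\Big|\sum_{t<n}H(S^t\xi)-\sum_{t<n}H(S^t\eta)\Big|\le V(H).\tag{2.4}$$

For a function $\psi$ of $x$ and of control values, $|\psi|_*$ denotes the maximum, over the control values, of $|\psi(0)|+\operatorname{Lip}_x\psi$. Put $I_j=[j-1,j+1]\cap[0,\infty)$, and

$$m_j(f)=\sup_{t\in I_j}|f(t,\cdot)|_*,\qquad \|f\|=\|(m_j(f))_{j\ge0}\|,$$

and likewise for $G$. Our conditions are:

(C1) $f$, $G$ and $\Psi$ are continuous; $\|f\|$, $\|G\|$ and $[\Psi]$ are finite; $g$ and $\Phi$ are locally Lipschitz in $x$.

(C2) $\vartheta:=\sum_j\ell_j<1$, where $\ell_j=\sup_{I_j}\operatorname{Lip}_xf+\sup_{I_j}\operatorname{Lip}_xG$, the suprema being taken also over the control values.

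The letters $\mu,\nu$ always denote $S$-invariant Borel probability measures on $\Omega$. We write $\nu(H)=\int H\,d\nu$, and $\nu(w)$ for the measure of the set of sequences that begin with the word $w$. Constants $C$ may change from line to line.

## 3. The state equation and the stationary cost.

We call $(i-1,i]$ the $i$-th cell. We seek solutions that are bounded and continuous on each cell, so that $x(i^-)=x(i)$. For a two-sided policy $\mathbf a=(a_i)_{i\in\mathbb Z}$, the *stationary equation* is (2.1) with the lower limit $0$ replaced by $-\infty$ in the integral and in the sum.

**Lemma 3.1.** Under (C1, C2), equation (2.1) and the stationary equation have unique solutions, bounded uniformly in the policy. The stationary solutions satisfy

$$|x_{\mathbf a}(t)-x_{\mathbf b}(t)|\le\sum_{j\ge0}y_j\,\mathbf 1[a_{i-j}\ne b_{i-j}]\qquad(i-1<t\le i),\tag{3.1}$$

where $\|y\|<\infty$. The bound on the solutions and the bound on $\|y\|$ depend only on $p$ and on upper bounds for $|h|,\|f\|,\|G\|$ and $(1-\vartheta)^{-1}$.

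*Proof:* The right-hand side of either equation is a contraction in the supremum norm, with constant $\vartheta$. With $m_j=m_j(f)+m_j(G)$, the solutions are bounded by $A=(|h|+\sum m_j)/(1-\vartheta)$.

Let $\Delta_i$ be the supremum of $|x_{\mathbf a}-x_{\mathbf b}|$ on the $i$-th cell. Subtracting the two equations gives

$$\Delta_i\le\sum_j\ell_j\Delta_{i-j}+\sum_j\kappa_j\mathbf 1[a_{i-j}\ne b_{i-j}],\qquad \kappa_j=2(1+A)(m_j+m_{j+1}).\tag{3.2}$$

Iteration gives (3.1) with $y=\sum_{k\ge0}\ell^{*k}*\kappa$, where $*$ is convolution. If $k$ indices have sum at least $n$, one of them is at least $n/k$; moreover $\omega(n/k)\le k^p\omega(n)$. Therefore

$$\|\ell^{*k}\|\le k^{p+1}\vartheta^{k-1}\|\ell\|\quad(k\ge1),\qquad \|z*z'\|\le2^{p+1}\|z\|\,\|z'\|,\tag{3.3}$$

and the bound on $\|y\|$ follows. ///

By (3.1), for $-1<t\le0$ the value $x_{\mathbf a}(t)$ is a continuous function $x_t(\xi)$ of the history $\xi=(a_0,a_{-1},\dots)$, and $[x_t]\le\|y\|$. We define the *stationary cost*

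$$F(\xi)=\int_{-1}^0g(x_t(\xi),\xi_0)\,dt+\Phi(x_0(S\xi),\xi_1,\xi_0)+\Psi(\xi).\tag{3.4}$$

Since $[H\circ S]\le2^p[H]$, we have $[F]<\infty$.

**Lemma 3.2.** There is a constant $C$ such that, for all $N$, all $\mathbf a$, and all $\xi$ that begin with $a_N,a_{N-1},\dots,a_1$,

$$\Big|J_N(\mathbf a)-\sum_{t<N}F(S^t\xi)\Big|\le C .$$

Consequently $|\min J_N-N\min_\nu\nu(F)|\le C$.

*Proof:* Extend $\mathbf a$ by the fixed values $a_i$, $i\le0$. Let $\Delta_i$ now be the supremum, on the $i$-th cell, of the difference between $x_{\mathbf a}$ and the solution of (2.1). For $i\ge1$ we have $\Delta_i\le\sum_{j<i}\ell_j\Delta_{i-j}+C\omega(i)$. Summing, we get $\sum_{i=1}^N\Delta_i\le C(1-\vartheta)^{-1}\sum_{i\ge1}\omega(i)$. Together with (2.4), this proves the first assertion.

For the second assertion, a periodic choice of $\xi$ gives the lower bound on $\min J_N$. Averaging over $\xi$ with respect to a minimizing measure gives the upper bound. ///

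We put

$$\operatorname{dist}(\nu,\mu)=\sup\{|\nu(H)-\mu(H)|:[H]\le1\}.$$

We call $\mu$ a *robust optimum* if, for some $\delta>0$,

$$\nu(F)-\mu(F)\ge\delta\operatorname{dist}(\nu,\mu)\quad\text{for all }\nu.\tag{3.5}$$

This says that $\mu$ still minimizes the mean stationary cost when any $H$ with $[H]\le\delta$ is added to $\Psi$. The indicator of any condition on $\xi_0,\dots,\xi_{n-1}$ satisfies

$$[H]\le n^{p+1}.\tag{3.6}$$

In particular, a robust optimum is the only minimizer, and hence is ergodic.

## 4. A Toeplitz policy and a quadratic test for it.

In Sections 4–6 we take $U=\{-1,1\}$, and write its elements as $-$ and $+$. A *run* is a maximal string of equal symbols. Define two words of length $L=842$ by

$$\sigma(+)=(+)^{116}(-)^{200}(+)^{210}(-)^{200}(+)^{116},$$
$$\sigma(-)=(+)^{115}(-)^{200}(+)^{212}(-)^{200}(+)^{115},$$

and extend $\sigma$ to words and sequences by concatenation. We call these two words *blocks*. They have three properties.

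(P1) Both blocks are palindromes with $442$ plus signs.

(P2) The blocks differ in exactly four places. Thus, for $0\le i<L$, the $i$-th symbol of $\sigma(b)$ is $b$ or $-b$ for four values of $i$, and is independent of $b$ for all other values.

(P3) For a sequence $b$, the number of occurrences of each two-letter word at the positions $0,\dots,L-1$ of $\sigma(b)$ is independent of $b$.

Our policy is $\mathbf a^*=\lim_k\sigma^k(+)$. It is a Toeplitz sequence: each of its symbols recurs along an arithmetic progression, because $\sigma^k(+)$ and $\sigma^k(-)$ have a common prefix whose length tends to infinity.

In any sequence $\sigma(b)$, every second run has length $200$. The other runs are alternately *central*, of length $210$ or $212$, and *outer*, of length $230$, $231$ or $232$. The length of an outer run is $230$ plus the number of the two nearest central runs that have length $210$. Conversely, a two-sided sequence whose runs obey these rules is, up to sign, a concatenation of blocks.

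We call a word *regular* if it is constant, or is a subword of $\sigma(b)$ or of $-\sigma(b)$ for some $b$.

**Lemma 4.1.** A subword of $\pm\sigma(b)$ of length $2L-1$ is non-constant, and it determines the sign and the positions of the block boundaries. A word of length at least $2L$ is regular if all its subwords of length $2L$ are regular.

*Proof:* A subword of length $2L-1$ contains a central run together with both adjacent symbols. This run is recognized by its length. Its symbol gives the sign, and its midpoint is the midpoint of a block.

For the second assertion, two consecutive subwords of length $2L$ overlap in $2L-1$ symbols. Hence either both are constant, or they have the same sign and the same block boundaries. Each block, and each incomplete block at an end, lies within one of these subwords. ///

Let $D(\xi)=0$ if $\xi_0\dots\xi_{2L-1}$ is regular, and $D(\xi)=1$ otherwise. Put

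$$d_i=\tfrac12(\xi_{i+1}-\xi_i),\qquad \varphi_t=d_0d_t .$$

We say that there is a *switch* at $i$ if $d_i\ne0$. The values of $d_i$ at successive switches alternate in sign.

**Lemma 4.2.** There is a linear combination $E$ of $\varphi_0,\dots,\varphi_{1055}$ that vanishes on all shifts of the sequences $\pm\sigma(b)$ and satisfies $\nu(E)\ge\nu(D)$ for all $\nu$.

*Proof:* With intervals of integers, let

$$\Gamma_1=\{200,210,212,230,231,232\},\qquad \Gamma_2=\{400\}\cup[420,424]\cup[440,444]\cup[460,464],$$
$$\Gamma_3=[620,624]\cup\{640,644\}\cup[660,664],\qquad \Gamma_5=\{1051,1055\},$$

and define

$$E_1=-\sum_{t=1}^{199}(200-t)\varphi_t,\qquad E_2=\varphi_0+\sum_{t\in\Gamma_1}\varphi_t,\qquad E_3=\sum_{t\in\Gamma_2}\varphi_t-\sum_{t\in\Gamma_3\cup\Gamma_5}\varphi_t .$$

Extend $\nu$ to a stationary measure on two-sided sequences. Almost every sequence is constant or has infinitely many switches in both directions.

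The number $2\nu(E_1)$ is the expectation of $\sum_{i=0}^{199}d_i^2-(\sum_{i=0}^{199}d_i)^2$. If there are $m$ switches among these positions, this quantity equals $m-(m\bmod2)$. Thus $\nu(E_1)\ge0$, with equality only if, almost surely, all runs have length at least $200$.

Suppose that $\nu(E_1)=0$. Then, almost surely, $E_2$ is the indicator of a switch at $0$ followed by a run whose length is not in $\Gamma_1$. Thus $\nu(E_2)\ge0$, with equality only if all finite runs have length in $\Gamma_1$.

Suppose that also $\nu(E_2)=0$. The total length of $j$ consecutive runs lies in $[200j,232j]$, and these intervals are disjoint for $1\le j\le6$. Hence, for $t\in\Gamma_j$, the function $(-1)^j\varphi_t$ is almost surely the indicator of a switch at $0$ followed by $j$ runs of total length $t$. Thus $\nu(E_3)\ge0$, with equality only if these totals never occur. Their exclusion has the following effect.

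- By $\Gamma_2$, runs of length $200$ alternate with runs of other lengths.
- By $\Gamma_3$, central and outer lengths alternate. Moreover, an outer run of length $230$ lies between two central runs of length $212$, and one of length $232$ lies between two of length $210$.
- By $\Gamma_5$, an outer run of length $231$ lies between central runs of different lengths.

These are exactly the rules obeyed by the runs of $\pm\sigma(b)$. Consequently $E_1,E_2,E_3$ vanish on all shifts of these sequences, and $\nu(E_1)=\nu(E_2)=\nu(E_3)=0$ implies $\nu(D)=0$.

We have shown that the first nonzero entry of $(\nu(E_1),\nu(E_2),\nu(E_3))$ is positive, and that $\nu(D)=0$ if there is no such entry. All four quantities are linear in the distribution of $\xi_0\dots\xi_{2L-1}$. The possible distributions form a polytope, defined by the equality of their two marginals of length $2L-1$. For large $M$, the function $E=M^3E_1+M^2E_2+ME_3$ satisfies $\nu(E)\ge\nu(D)$ at each of the finitely many vertices, and therefore everywhere. ///

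## 5. The cost under repeated substitution.

In this section and in Theorem 6.1, $\omega$ may be any *gauge*: a positive function, equal to $1$ for $t\le1$, such that $t^p\omega(t)$ is nonincreasing for $t\ge1$, where $p>1$. The quantities $[H]$ and $\operatorname{dist}$ are then defined with this $\omega$. We put

$$q=4/L,\qquad\theta_0=L^p,\qquad\theta_k=\omega(L^{k-1})\ \ (k\ge1),\qquad\rho_k=q^k\theta_k ,$$

so that

$$\theta_{k+1}\le L^{-p}\theta_k\qquad(k\ge0).\tag{5.1}$$

Let $\sigma_\pm(b)=\pm\sigma(b)$. For a string of signs $\mathbf e=(e_1,\dots,e_k)$, of length $|\mathbf e|=k\ge0$, let $\sigma_{\mathbf e}=\sigma_{e_1}\circ\dots\circ\sigma_{e_k}$, and

$$(R_{\mathbf e}H)(b)=L^{-k}\sum_{i=0}^{L^k-1}H(S^i\sigma_{\mathbf e}(b)).$$

Then $R_{\mathbf e}=R_{e_k}\cdots R_{e_1}$. For a function $\psi$ on $\Omega$ we define its dilations

$$\psi^{[k]}(\xi)=\psi(\xi_0,\xi_{L^k},\xi_{2L^k},\dots).$$

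If $\psi(-\xi)=\psi(\xi)$ and $\psi$ vanishes on the constant sequences $\pm\mathbf 1$, then (P2) gives

$$R_\pm\psi^{[k+1]}=q\,\psi^{[k]}.\tag{5.2}$$

This applies to each $\varphi_t$, and so to $E$. The sequence $(\xi_{tL^k})_{t\ge0}$ is stationary under $\nu$, so Lemma 4.2 gives

$$\nu(E^{[k]})\ge\nu(D^{[k]}).\tag{5.3}$$

Finally, put

$$\langle H\rangle=\sup_{\mathbf e}\ V(R_{\mathbf e}H)/\rho_{|\mathbf e|} .$$

**Lemma 5.1.** There is a constant $C_p$ such that $\langle H\rangle\le C_p[H]$.

*Proof:* Let $[H]\le1$. For the empty string, $V(H)\le\sum_{n\ge0}\omega(n)\le1+\sum_{n\ge1}n^{-p}$.

Let $k=|\mathbf e|\ge1$. Put $\mathbf e'=(e_1,\dots,e_{k-1})$, $H'=R_{\mathbf e'}H$ and $M=L^{k-1}$. The words $\sigma_{\mathbf e'}(+)$ and $\sigma_{\mathbf e'}(-)$ differ in $4^{k-1}$ places. Suppose that $b$ and $b'$ agree in their first $n\ge2$ symbols. Their images under $\sigma_{\mathbf e'}$ can differ at a position $i+j$, with $0\le i<M$, only if $j>(n-1)M$. For each such $j$, this happens for at most $4^{k-1}$ values of $i$. Hence

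$$\operatorname{var}_nH'\le q^{k-1}\omega((n-1)M)\le q^{k-1}\theta_k\,(n-1)^{-p}\qquad(n\ge2).$$

Write $H'=H_1+H_2$, where $H_1(b)=H'(b_0,b_1,+,+,\dots)$. By (P3), $R_{e_k}H_1$ is constant. Further, $|H_2|\le\operatorname{var}_2H'$, and $\operatorname{var}_nH_2=\operatorname{var}_nH'$ for $n\ge2$. The operators $R_\pm$ do not increase any $\operatorname{var}_n$. Therefore

$$V(R_{\mathbf e}H)\le V(H_2)\le q^{-1}\Big(4+\sum_{n\ge1}n^{-p}\Big)\rho_k .\quad ///$$

The values of $R_+^{k+1}H$ are averages of values of $R_+^kH$. By Lemma 5.1 and uniform approximation, $R_+^kH$ therefore converges uniformly to a constant for every continuous $H$. These limits define an invariant probability measure $\mu_*$, and

$$\mu_*(R_+H)=\mu_*(H).\tag{5.4}$$

The frequency of a word $w$ in $\sigma^k(+)$ and in $\sigma^k(-)$ tends to $\mu_*(w)$. So $\mu_*(w)$ is also its frequency in $\mathbf a^*$. By (P1), a word and its reversal have the same frequency. By (5.2), (5.4) and Lemma 4.2,

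$$\mu_*(E^{[k]})=q^k\mu_*(R_+E)=0.\tag{5.5}$$

**Lemma 5.2.** For every $P\ge1$, we have $\mu_*\{\xi_0\ne\xi_P\}\ge1/(2LP)$. In particular, $\mu_*$ is not carried by a periodic orbit.

*Proof:* Write $P=L^kP'$, where $L$ does not divide $P'$. By (5.2) and (5.4), the measure in question equals $q^k\mu_*\{\xi_0\ne\xi_{P'}\}$. By (5.4), $\mu_*$ is carried by shifts of sequences $\sigma(b)$. In such a sequence, the subwords of length $2L$ at positions $0$ and $P'$ are different, by Lemma 4.1. Invariance gives $\mu_*\{\xi_0\ne\xi_{P'}\}\ge1/(2L)$, and $q^k\ge1/P$. ///

The next result compares an arbitrary invariant measure with the periodic sequences $\sigma_{\mathbf e}(\pm\mathbf 1)$. Put

$$\lambda(H)=\inf_{\mathbf e}\ \min\{(R_{\mathbf e}H)(\mathbf 1),\,(R_{\mathbf e}H)(-\mathbf 1)\}.$$

**Theorem 5.1.** If $H$ is continuous and $\langle H\rangle<\infty$, then for every $\nu$,

$$\nu(H)\ge\lambda(H)-3L\langle H\rangle\sum_{j\ge0}\theta_j\,\nu(D^{[j]}).$$

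*Proof:* We may assume that $\lambda(H)=0$ and $\langle H\rangle=1$. Let $Z_j(\xi,n)$ be the number of $t\ge0$ such that $t+(2L-1)L^j<n$ and $D^{[j]}(S^t\xi)=1$. We claim that, for every $\mathbf e$, with $k=|\mathbf e|$, and all $\xi$ and $n$,

$$\sum_{t<n}(R_{\mathbf e}H)(S^t\xi)\ge-3Lq^k\Big(\theta_k+\sum_{j\ge0}\theta_{k+j}Z_j(\xi,n)\Big).\tag{5.6}$$

The theorem follows on taking $k=0$, integrating, dividing by $n$, and letting $n\to\infty$.

We prove (5.6) by induction on $n$, for all $\mathbf e$ at once. The case $n=0$ is clear. We have $(R_{\mathbf e}H)(\pm\mathbf 1)\ge0$ and $V(R_{\mathbf e}H)\le\rho_k$. In particular, $R_{\mathbf e}H\ge-\rho_k$ everywhere.

Cut the word $\xi_0\dots\xi_{n-1}$ immediately after each position counted in $Z_0(\xi,n)$. This gives $Z_0(\xi,n)+1$ pieces, none of which contains an irregular subword of length $2L$. By Lemma 4.1, each piece is shorter than $2L$ or is regular.

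A piece shorter than $2L$ contributes at least $-2L\rho_k$ to the left side of (5.6). A constant piece contributes at least $-\rho_k$, by (2.4).

Any other piece becomes a word $\sigma_e(b_0\dots b_{m-1})$, with $e=\pm$ and $m<n$, after fewer than $L$ symbols are removed at each end. Extend $b$ arbitrarily to a sequence. By (2.4), the piece contributes at least

$$-(2L+1)\rho_k+L\sum_{t<m}(R_{(\mathbf e,e)}H)(S^tb).$$

By the induction hypothesis and $Lq=4$, this is at least

$$-(2L+1)\rho_k-12Lq^k\theta_{k+1}-3Lq^k\sum_{j\ge0}\theta_{k+j+1}\cdot4Z_j(b,m).$$

By (5.1), the first two terms together are at least $-(2L+13)\rho_k\ge-3L\rho_k$.

By (P2) and the symmetry $D(-\xi)=D(\xi)$, each position counted in $Z_j(b,m)$ gives four positions of the piece that are counted in $Z_{j+1}(\xi,n)$. All these positions are distinct. Hence the sum of $4Z_j(b,m)$ over the pieces is at most $Z_{j+1}(\xi,n)$. Adding the contributions of all pieces, we obtain (5.6). ///

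## 6. Robust optimality.

We first construct a cost in which the controls interact only in pairs.

**Theorem 6.1.** For every gauge $\omega$ there are real numbers $\beta,\gamma_1,\gamma_2,\dots$ with

$$\sum_{j\ge n}|\gamma_j|\le C\,\omega(n/L^3)\qquad(n\ge1),\tag{6.1}$$

such that the function $F_0(\xi)=\beta\xi_0+\sum_{n\ge1}\gamma_n\xi_0\xi_n$ satisfies

$$\nu(F_0)-\mu_*(F_0)\ge\operatorname{dist}(\nu,\mu_*)\quad\text{for all }\nu.\tag{6.2}$$

*Proof:* We begin with a function that prefers $\mu_*$ to all the periodic sequences $\sigma_{\mathbf e}(\pm\mathbf 1)$. Let $\chi(\xi)=(1+\xi_0)/2$. Counting plus signs, switches, and runs of length $210$ in one block, we find

$$R_\pm\chi=c_\pm,\qquad R_\pm\varphi_0=4/L,\qquad R_\pm\varphi_{210}=-\chi/L,$$

where $c_+=442/842$ and $c_-=400/842$. Define

$$\psi_j=L\Big(\frac{\rho_{j+1}}{\rho_j}\varphi_{210}-\varphi_0\Big),\qquad B_k=-\rho_k\chi+q^k\sum_{j\ge k}\theta_j\psi_j^{[j-k]} .$$

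We have $|\psi_j|\le2L$, and $\psi_j^{[i]}$ depends only on the first $212L^i$ symbols. By (5.1) and $p>1$, it follows that $\sup|B_k|+V(B_k)\le C\rho_k$. By (5.2),

$$R_\pm B_k=B_{k+1}-(4+c_\pm)\rho_k .$$

Thus, for $|\mathbf e|=m$,

$$R_{\mathbf e}B_0=B_m-\sum_{j<m}(4+c_{e_{j+1}})\rho_j .$$

This shows that $\langle B_0\rangle<\infty$ and that $\mu_*(B_0)=-(4+c_+)\sum_j\rho_j$.

Let $k\le m$ be the number of plus signs with which $\mathbf e$ begins. Since $B_m(\pm\mathbf 1)\ge-\rho_m$ and $c_+-c_->1/21$,

$$(R_{\mathbf e}B_0)(\pm\mathbf 1)-\mu_*(B_0)\ \ge\ \sum_{j<m}(c_+-c_{e_{j+1}})\rho_j+3\rho_m\ \ge\ \rho_k/21.\tag{6.3}$$

Now let $[H]\le1$. Both $(R_{\mathbf e}H)(\pm\mathbf 1)$ and $\mu_*(H)$ are averages of values of $R_+^kH$. By Lemma 5.1, they differ by at most $C_p\rho_k$. With $B=21C_pB_0$, inequality (6.3) therefore gives

$$\lambda(B+H)\ge\mu_*(B+H).$$

Put

$$F_1=B+3L\big(\langle B\rangle+C_p\big)\sum_{j\ge0}\theta_jE^{[j]} .$$

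Theorem 5.1, applied to $B+H$, together with (5.3) and (5.5), yields $\nu(F_1+H)\ge\mu_*(F_1+H)$. This holds for all $H$ with $[H]\le1$, so $F_1$ satisfies (6.2).

Under every invariant measure, $\varphi_t$ has the same integral as

$$\tfrac14\big(2\xi_0\xi_t-\xi_0\xi_{t+1}-\xi_0\xi_{|t-1|}\big),$$

and the same is true of their dilations. We make this replacement throughout $F_1$ and drop the constant term. The result is a function $F_0$ of the required form that satisfies (6.2).

The terms with index $j$ contribute only to the $\gamma_n$ with $n\le1056L^j\le L^{j+2}$, and their coefficients have total absolute value at most $C\theta_j$. Let $j$ be the first index with $L^{j+2}\ge n$. By (5.1), the left side of (6.1) is at most $C\theta_j\le CL^p\omega(L^{j-1})\le CL^p\omega(n/L^3)$. ///

We now return to the power law (2.3) and to the control problem. We write $\#_w(\mathbf a,N)$ for the number of occurrences of the word $w$ in $a_1\dots a_N$.

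**Theorem 6.2.** (Robustly non-periodic optimal control.) For every $p>1$ there are a continuous function $K:[0,\infty)\to\mathbb R$ with $\sum_{j\ge n}\max_{I_j}|K|=O(n^{-p})$, a real number $\bar x$, and $\varepsilon,\delta>0$, with the following property. Consider the problem (2.1, 2.2) with scalar state, $U=\{-1,1\}$, and

$$G(t,x,a,b)=K(t)\,b+G_1(t,x,a,b),\qquad\Phi(x,a,b)=(x-\bar x)^2+\Phi_1(x,a,b).$$

Suppose that (C1) holds, and that each of $|h|$, $\|f\|$, $\|G_1\|$, $|g|_*$, $|\Phi_1|_*$, $[\Psi]$ is at most $\varepsilon$. Then (C2) holds, and $\mu_*$ is a robust optimum with constant $\delta$. Moreover:

(i) There is a constant $C$ such that, for every $N$, every policy $\mathbf a$, and every word $w$ of length $m$,

$$|\#_w(\mathbf a,N)-N\mu_*(w)|\le\delta^{-1}m^{p+1}\big(J_N(\mathbf a)-\min J_N+C\big).$$

(ii) The policy $\mathbf a^*$ is optimal in the long run:

$$\lim_N J_N(\mathbf a^*)/N=\lim_N(\min J_N)/N=\mu_*(F).$$

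(iii) If $\mathbf a$ is eventually periodic with period $P$, then

$$\lim_N J_N(\mathbf a)/N\ge\mu_*(F)+\frac{\delta}{4L}\,P^{-p-1}.$$

*Proof:* Take $\beta$ and $\gamma$ from Theorem 6.1. For the power law, (6.1) gives $\|\gamma\|<\infty$; here sequences indexed by $n\ge1$ are given the entry $0$ at $n=0$. Choose $\delta>0$ with $\delta\|\gamma\|\le1/8$, and consider the equations

$$k_n=\delta\gamma_n-\sum_{j\ge1}k_jk_{j+n}\qquad(n\ge1).\tag{6.4}$$

The bilinear map $(k,k')\mapsto(\sum_{j\ge1}k_jk'_{j+n})_{n\ge1}$ has norm at most $1$ with respect to $\|\cdot\|$. So the right side of (6.4) is a contraction of the ball $\|k\|\le1/4$ into itself. Take its fixed point, and then put $k_0=1$. We obtain

$$\sum_{j\ge0}k_jk_{j+n}=\delta\gamma_n\quad(n\ge1),\qquad\sum_{j\ge0}k_j\ge3/4 .$$

Let $K$ be linear between consecutive integers, with $K(0)=1$ and $K(j+1)=k_j$. Let $\bar x=-\delta\beta/\sum_{j\ge0}k_j$.

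When all the perturbations vanish, the stationary state at time $0$ is $X(\xi)=\sum_jk_j\xi_j$, and the stationary cost is $F^0=(X\circ S-\bar x)^2$. Expanding the square, we get $\nu(F^0)=\text{const}+2\delta\,\nu(F_0)$. By (6.2),

$$\nu(F^0)-\mu_*(F^0)\ge2\delta\operatorname{dist}(\nu,\mu_*).\tag{6.5}$$

Now consider the perturbed problem, with $\varepsilon\le1/4$. We have $\vartheta\le\|\ell\|\le2\varepsilon$. So (C2) holds, and the bounds of Lemma 3.1 are uniform over all the perturbations in question. The difference $z=x_0-X$ is

$$z=h+\int_{-\infty}^0f(-t,x_{\mathbf a}(t),u(t))\,dt+\sum_{i<0}G_1(-i,x_{\mathbf a}(i),a_i,a_{i+1}).$$

Hence $\sup|z|\le C\varepsilon$. As in (3.2), $\operatorname{osc}_jz\le(\ell*y)_j+\kappa'_j$, where $\kappa'$ is defined like $\kappa$ with $G_1$ in place of $G$. By (3.3), $[z]\le C\varepsilon$.

The function $F-F^0$ is the sum of $\big(z\,(2X+z-2\bar x)\big)\circ S$ and of the terms of (3.4) that contain $g$, $\Phi_1$ and $\Psi$. We apply Lemma 3.1 and the inequality

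$$[H_1H_2]\le\sup|H_1|\,[H_2]+\sup|H_2|\,[H_1].$$

They give $[F-F^0]\le C\varepsilon$, with $C$ independent of the perturbation. If $C\varepsilon\le\delta$, then (6.5) implies (3.5) for $\mu_*$.

To prove (i), let $\nu$ be the invariant measure on the periodic sequence that repeats $a_N\dots a_1$. By Lemma 3.2 and (3.5),

$$\delta N\operatorname{dist}(\nu,\mu_*)\le J_N(\mathbf a)-\min J_N+C .$$

Let $H$ be the indicator that $\xi$ begins with the reversal of $w$. Then $\mu_*(H)=\mu_*(w)$, and $N\nu(H)$ differs from $\#_w(\mathbf a,N)$ by at most $m$. Now (i) follows from (3.6).

Assertion (ii) follows from Lemma 3.2, because the word frequencies of $\mathbf a^*$ are those of $\mu_*$ and are invariant under reversal.

In (iii), the limit equals $\nu(F)$ for a measure $\nu$ carried by sequences of period $P$. The function $H=\mathbf 1[\xi_0\ne\xi_P]$ satisfies $\nu(H)=0$ and $[H]\le2P^p$. The assertion follows from (3.5) and Lemma 5.2. ///

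## 7. Necessary conditions for robust optimality.

We return to an arbitrary finite set $U$, with the power law (2.3). We say that $\mu$ has a *cyclic factor of order* $b$ if there is a measurable map $\pi:\Omega\to\mathbb Z/b\mathbb Z$ with $\pi(S\xi)=\pi(\xi)+1$ for $\mu$-almost all $\xi$.

**Theorem 7.1.** Assume (C1, C2) with $p>3$, and let $\mu$ be a robust optimum. Then $\mu(w)$ is rational for every word $w$, and $\mu$ has a cyclic factor whose order is the denominator of $\mu(w)$ in lowest terms. If $\mu$ is not carried by a periodic orbit, these orders are unbounded.

*Proof:* We use the standard sub-action of ergodic optimization (see [J]):

$$W(\xi)=\inf\Big\{\sum_{t<n}\big(F(S^t\eta)-\mu(F)\big):\ n\ge0,\ S^n\eta=\xi\Big\}.$$

Comparison with periodic sequences, by (2.4), gives $-V(F)\le W\le0$. For $r\ge1$ we also have

$$\operatorname{var}_rW\le\sum_{j>r}\operatorname{var}_jF\le Cr^{1-p}.$$

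The continuous function $F-\mu(F)+W-W\circ S$ is nonnegative and has $\mu$-integral zero. So it vanishes on the support of $\mu$.

Call $P\ge1$ a *return time of order* $r$ if $\xi$ and $S^P\xi$ agree in their first $r$ symbols, for some $\xi$ in the support of $\mu$. The periodic sequence that repeats $\xi_0\dots\xi_{P-1}$ then agrees with $\xi$ in its first $P+r$ symbols. Its invariant measure $\nu$ satisfies

$$P\big(\nu(F)-\mu(F)\big)\le\operatorname{var}_rW+\sum_{j>r}\operatorname{var}_jF .$$

By (3.5), there is a constant $C_0>0$ such that

$$P\,|\nu(H)-\mu(H)|\le C_0\,r^{1-p}\,[H].\tag{7.1}$$

Let $M(n)$ be the largest value of $\mu(w)$ over words of length $n$. The periodic sequence has at most $P$ subwords of length $n$. Applying (7.1) and (3.6) to the indicator of this set of words, we find

$$M(n)\ge\frac1{2P}\quad\text{whenever}\quad2C_0n^{p+1}\le P\,r^{p-1}.\tag{7.2}$$

Let $P_r$ be the least return time of order $r$. Clearly $M(r)\le1/P_r$. We claim that

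$$P_r\le2^{p+2}C_0\,r^2\quad\text{for infinitely many }r.\tag{7.3}$$

Otherwise (7.2), with $n=2r$, gives $P_{2r}\le2P_r$ for all large $r$. Then $P_r$ grows at most linearly along the powers of $2$, which contradicts the assumed quadratic lower bound.

Fix a word $w$, and let $\alpha=\mu(w)$. Since $P\nu(w)$ is an integer, (7.1) shows that for every return time $P$ of order $n$,

$$P\alpha\ \text{ lies within }\ C_wn^{1-p}\ \text{ of an integer.}\tag{7.4}$$

Suppose that $\alpha$ is irrational. By equidistribution, the integers $P$ with property (7.4) have density at most $2C_wn^{1-p}$. We apply the ergodic theorem to a typical sequence that begins with a most probable word of length $n$. It gives $M(n)\le2C_wn^{1-p}$.

Take a large $r$ as in (7.3), put $P=P_r$, and let $n$ be the largest integer allowed in (7.2). Then $n^{p-1}\le4C_wP$, and so $(Pr^{p-1})^{p-1}\le CP^{p+1}$. Therefore

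$$r^{(p-1)^2}\le CP^2\le Cr^4 .$$

This is impossible for large $r$, since $p>3$. Thus $\alpha$ is rational.

Let $b$ be the denominator of $\alpha$. If $C_wn^{1-p}<1/b$, then by (7.4) all return times of order $n$ are multiples of $b$. Fix a word of length $n$ and of positive measure. In almost every $\xi$ this word occurs, and all its positions are congruent modulo $b$. Minus their common residue defines $\pi(\xi)$.

Finally, if the ergodic measure $\mu$ is not carried by a periodic orbit, it has no atoms. The numbers $\mu(w)$ then take arbitrarily small positive values, so their denominators are unbounded. ///

## 8. Application to Ising chains.

Consider spins $\xi_i=\pm1$, $i\in\mathbb Z$, with the formal Hamiltonian

$$\beta\sum_i\xi_i+\sum_i\sum_{n\ge1}\gamma_n\,\xi_i\xi_{i+n}.\tag{8.1}$$

Translation-invariant states correspond to the measures $\nu$ on $\Omega$, and the energy per site is $\nu(F_0)$. By a *ground state* we mean a translation-invariant state that minimizes the energy per site. A translation-invariant perturbation, which may involve any number of spins, adds a function $H$ to $F_0$.

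**Theorem 8.1.**

(a) Let $(b_n)$ be any sequence of positive numbers. There is a Hamiltonian (8.1), with $|\gamma_n|\le b_n$ for all $n$, whose only ground state is the non-periodic state $\mu_*$. For every $r$ there is $\varepsilon_r>0$ such that $\mu_*$ remains the only ground state after the addition of any $H(\xi_0,\dots,\xi_r)$ with $\sup|H|\le\varepsilon_r$.

(b) For every $p>1$ there is a Hamiltonian (8.1), with $\sum_{j\ge n}|\gamma_j|=O(n^{-p})$, such that $\mu_*$ is the only ground state after the addition of any continuous $H$ with $[H]<1$, where $\omega$ is the power law (2.3). This includes all changes $\beta',\gamma'$ of the field and of the couplings with $2|\beta'|+4\|\gamma'\|<1$.

*Proof:* By (6.2), $\mu_*$ is the only minimizer of $\nu(F_0+H)$ whenever $[H]<1$. For the power law this proves (b), since $[\beta'\xi_0+\sum\gamma'_n\xi_0\xi_n]\le2|\beta'|+4\|\gamma'\|$.

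For (a), apply Theorem 6.1 to the gauge

$$\omega(t)=t^{-2}\min\big(1,\ \min_{n\le L^3t}b_n\big)\qquad(t>1).$$

By (6.1), $|\gamma_n|\le Cb_n$ for all $n$. Divide the Hamiltonian by $C$. Then $\mu_*$ is the only ground state after the addition of any $H$ with $[H]<1/C$. A function of $\xi_0,\dots,\xi_r$ satisfies $[H]\le2(r+1)\sup|H|/\omega(r)$, which completes the proof. ///

**Remark 8.1.** For the gauge $\omega(t)=e^{-2(t-1)}$, $t\ge1$, the seminorm $[\,\cdot\,]$ is equivalent to the Lipschitz seminorm for a standard metric on $\Omega$. By [C], the Lipschitz functions that have a periodic minimizing measure are dense in the Lipschitz norm. Hence the factor $L^3$ in (6.1) cannot be replaced by $1$ for this gauge. For a power law the factor only changes a constant, and this is why Theorem 6.2 gives a full neighborhood of control problems.
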